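\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the Greedy Guarantee for Timeline Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timeline summarization can be modeled as maximizing a nonnegative monotone
submodular function over sets of sentences that use at most $\ell$ dates and
at most $k$ sentences per date. Martschat and Markert showed that the greedy
algorithm reaches a $1/(k+1)$ fraction of the optimum. They bound the sizes of
maximal feasible sets and then invoke a general theorem on independence
systems. We give a short, self-contained proof that needs neither step: once
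the dates are numbered in the order in which the algorithm meets them, the
first sentence of the $i$th date pays for the $i$th day of any competing
timeline. A separate argument shows that for $k\ge2$, with arbitrary
tie-breaking, the exact worst-case ratio is $1-(1-1/(k\ell))^{\ell}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{timeline} tells a long news story through a few dates, each with a few
sentences. \emph{Timeline summarization} (TLS) selects both from a corpus.
Building on the multi-document model of \citet{lin11}, \citet{martschat18}
make this selection greedily with a monotone submodular objective. Their main
theoretical result (their Lemma~1) is a performance guarantee of $1/(k+1)$,
where $k$ is the limit on the length of a daily summary.

The known proof has two layers. The first shows that the timeline constraints
form a $k$-independence system. The second is the theorem of
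\citet{fisher78} for all such systems. In its modern proof, the optimum is cut
into blocks of $k$ elements, and a counting argument finds a greedy choice to
pay for each block \citep{calinescu11}. A timeline, however, already comes in
blocks of at most $k$ sentences. This suggests a question: \emph{Can the days
themselves serve as the blocks, so that the counting becomes unnecessary?}
They can, and we obtain the following results for nonnegative monotone
submodular objectives:

\begin{itemize}
\item We prove the guarantee $1/(k+1)$ for all $k,\ell\ge1$ and every
  tie-breaking rule, directly from the definitions
  (Section~\ref{sec:guarantee}). The proof consists of one observation about
  the order of dates and one summation.
\item As a complement, we determine the exact worst case for $k\ge2$
  (Section~\ref{sec:analysis}). The short proof does not depend on this
  result.
\end{itemize}

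\section{Timeline Summarization}
\label{sec:task}

\subsection{Problem Statement and Inference}

Let $U$ be a finite set of sentences, each of which carries one date, and let
$k,\ell\ge1$ be integers. A subset of $U$ is \emph{feasible} if it uses at
most $\ell$ dates and contains at most $k$ sentences of each date. We write
$\I$ for the family of feasible sets. The goal is to maximize an objective
$f\colon 2^U\to\mathbb{R}_{\ge0}$ over $\I$. The \emph{gain} of a sentence $u$
with respect to a set $A$ is
\[
  \Delta(u\mid A)=f(A\cup\{u\})-f(A).
\]
Algorithm~\ref{alg:greedy} is the procedure used by \citet{martschat18}. It
\emph{inspects} every sentence exactly once and either \emph{accepts} or
\emph{rejects} it.

\begin{algorithm}[ht]
\begin{algorithmic}
\State $S\gets\emptyset$, $K\gets U$
\While{$K\neq\emptyset$}
  \State remove from $K$ a sentence $s$ with largest $\Delta(s\mid S)$,
         breaking ties arbitrarily
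  \If{$S\cup\{s\}\in\I$} $S\gets S\cup\{s\}$ \EndIf
\EndWhile
\State \Return $S$
\end{algorithmic}
\caption{\label{alg:greedy}\Greedy.}
\end{algorithm}

\subsection{Monotonicity and Submodularity}

We assume throughout that $f$ is monotone and submodular. Equivalently,
\begin{equation}
  \label{eqn:returns}
  0\le\Delta(u\mid B)\le\Delta(u\mid A)
  \qquad\text{for all } A\subseteq B\subseteq U \text{ and } u\in U.
\end{equation}
Adding the sentences of a set $T$ to a set $A$ one at a time and
applying~\eqref{eqn:returns} gives
\begin{equation}
  \label{eqn:union}
  f(T)\le f(A\cup T)\le f(A)+\sum_{t\in T}\Delta(t\mid A).
\end{equation}

\section{Performance Guarantee}
\label{sec:guarantee}

\begin{thm}[\citealp{martschat18}]
\label{thm:main}
Let $f$ be nonnegative, monotone and submodular, and let $k,\ell\ge1$. Every
output $S$ of \Greedy{} satisfies $f(S)\ge f(T)/(k+1)$ for all $T\in\I$.
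\end{thm}

\begin{proof}
Number the dates $d_1,d_2,\ldots$ in the order in which \Greedy{} first meets
them. Let $s_i$ be the first inspected sentence with date $d_i$, and let $S_i$
be the summary just before $s_i$ is inspected. Split $T$ by date into
$T_1,\ldots,T_r$, listed in the same order. Then $r\le\ell$, $|T_i|\le k$, and
the date of $T_i$ is $d_j$ for some $j\ge i$.

Fix $i\le r$. Before inspecting $s_i$, \Greedy{} has met only the dates
$d_1,\ldots,d_{i-1}$. Hence:
\begin{itemize}
\item[(a)] $s_i$ is accepted, because $S_i\cup\{s_i\}$ uses at most $i\le\ell$
  dates and $s_i$ is alone on its date;
\item[(b)] every $t\in T_i$ is still in $K$ when $s_i$ is chosen, so
  $\Delta(t\mid S)\le\Delta(t\mid S_i)\le\Delta(s_i\mid S_i)$.
\end{itemize}
The gains of all accepted sentences are nonnegative and sum to
$f(S)-f(\emptyset)\le f(S)$. Applying \eqref{eqn:union}, then (b), then (a),
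we get
\begin{equation}
  \label{eqn:sum}
  f(T)\le f(S)+\sum_{i=1}^{r}\sum_{t\in T_i}\Delta(t\mid S)
      \le f(S)+k\sum_{i=1}^{r}\Delta(s_i\mid S_i)
      \le (k+1)\,f(S).
\end{equation}
This is the claim.
\end{proof}

\section{Analysis}
\label{sec:analysis}

We next ask how much Theorem~\ref{thm:main} gives away.

\paragraph{One Sentence per Day.}
For $k=1$ and $\ell\ge2$, the constant $1/2$ is attained. Let $a$ and $b$
share a date and let $c$ have another. Suppose that $a$ and $c$ each report
one and the same fact, that $b$ reports a second fact, and that $f$ counts
reported facts. \Greedy{} may accept $a$ first and then ends with value $1$,
while $\{b,c\}$ has value $2$.

\paragraph{Longer Daily Summaries.}
The proof of Theorem~\ref{thm:main} charges only the first sentence of each
date. Charging the later ones as well yields the exact constant, at the price
of a longer argument (see Appendix~\ref{sec:appendix}). For $m\ge1$ put
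\[
  c_m=1-\Bigl(1-\frac{1}{km}\Bigr)^{m}.
\]

\begin{thm}
\label{thm:exact}
Let $k\ge2$ and $\ell\ge1$. For every nonnegative monotone submodular $f$,
every output $S$ of \Greedy{} satisfies $f(S)\ge c_\ell\,f(T)$ for all
$T\in\I$. For each such $k$ and $\ell$, there are an instance and a
tie-breaking rule for which $f(S)=c_\ell$ and the optimum is $1$.
\end{thm}

We have $c_\ell>1-e^{-1/k}>1/(k+1)$. With two sentences per day, for example,
the guarantee rises from $1/3$ to more than $0.39$.

\section{Related Work}
\label{sec:rel}

A nonempty family that is closed under subsets is a \emph{$p$-independence
system} if, within every set $X$, the sizes of any two maximal feasible
subsets (the \emph{bases} of $X$) differ by a factor of at most $p$.
\citet{korte78} analyze the greedy algorithm on such systems for linear
objectives. The guarantee $1/(p+1)$ for monotone submodular objectives goes
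back to \citet{fisher78}. \citet{martschat18} apply it with $p=k$, after
proving an upper and a lower bound on the sizes of bases. \citet{althoff15}
take the same route for different timeline constraints.

The work closest to ours is the block argument of
\citet[Appendix~B]{calinescu11}; \citet[Claim~3.1]{azar10} use a similar
matching. The idea of charging blocks to greedy choices, and with it the
summation~\eqref{eqn:sum}, belongs to this line of work. For comparison, here
is that argument in our notation, for a positive integer $p$. Sort a feasible
set $T$ by time of inspection and cut it into consecutive blocks $T_i$ of $p$
elements, the last possibly shorter. Let $X_i$ consist of the elements
inspected up to and including the first element of $T_i$. Then $S\cap X_i$ is
a base of $X_i$, since a rejected element remains infeasible as the summary
grows. The feasible set $T\cap X_i$ has $(i-1)p+1$ elements and extends to a
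base of $X_i$. Comparing the two bases gives $|S\cap X_i|\ge i$. So if $s_i$
is the $i$th accepted element, (a) and (b) hold, and~\eqref{eqn:sum} with $p$
in place of $k$ proves the general theorem.

Our contribution is a different choice of the blocks and of the sentences that
pay for them. With days as blocks and first sentences as payers, (a) and (b)
can be read off the algorithm. This removes both bounds on the sizes of bases,
the maximality of greedy prefixes, the extension to a base, and the count that
combines them. The saving comes from the structure of timelines, and we claim
no simplification for general independence systems.

Another route uses the $k$-extendible systems of \citet{mestre06}, which
\citet{calinescu11} also treat. There one verifies an exchange property and
then updates the optimal solution after every greedy step. Our proof keeps $T$
fixed and makes no exchanges.

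The recurrence behind Theorem~\ref{thm:exact} is that of \citet{nemhauser78}
for cardinality constraints, and the tight instance adapts the standard
coverage example for that setting. The constant $1-e^{-1/k}$ also appears as a
hardness threshold for general $k$-extendible systems \citep{feldman17}. We
are not aware of an earlier determination of the greedy ratio for the timeline
constraints.

\section{Conclusions}
\label{sec:conc}

For nonnegative monotone submodular objectives, the $1/(k+1)$ guarantee in TLS
follows from the order in which \Greedy{} meets the dates. The first sentence
of each of the first $\ell$ dates is accepted, and its gain is at least that
of every sentence on a date not met before. No theory of independence systems
is required. For $k\ge2$, a finer accounting by dates also gives the exact
worst case.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}
\label{sec:appendix}

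\paragraph{Setup.}
We may assume that $U$ has at least $\ell$ dates. Otherwise we add sentences
on new dates that never affect $f$ and let \Greedy{} inspect them last, which
leaves the value of the output unchanged. Define $s_1,\ldots,s_\ell$ as in
Section~\ref{sec:guarantee}. The reasoning in (a) shows that all of them are
accepted.

Let $a_1,\ldots,a_n$ be the accepted sentences, in order, up to and including
$a_n=s_\ell$. Put $A_j=\{a_1,\ldots,a_j\}$ and $g_j=\Delta(a_j\mid A_{j-1})$.
If a sentence $t$ has not been rejected when $a_j$ is chosen, then it lies in
$K$ or in $A_{j-1}$, so
\begin{equation}
  \label{eqn:alive}
  \Delta(t\mid A_{j-1})\le g_j .
\end{equation}
Taking $t=a_{j+1}$ and using~\eqref{eqn:returns} shows that
$g_1\ge g_2\ge\cdots\ge g_n$.

Call a date \emph{full} once the summary contains $k$ of its sentences. Fewer
than $\ell$ dates are met before $a_n$, so until then a sentence is rejected
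only if its date is already full. Let $q\le\ell-1$ be the number of dates that
are full in $A_{n-1}$, and let $m=\ell-q$. Since $A_n$ uses $\ell$ dates, we
have $n\ge kq+m$. Put $F=f(A_{kq})$.

\paragraph{Lower Bound.}
Rank the dates so that these $q$ dates come first, in the order in which they
become full. Split $T\in\I$ by date into $T_1,T_2,\ldots$ in this new order,
padding with empty sets up to $T_\ell$. The date of a nonempty $T_i$ has rank
at least $i$. Fix $j$ with $kq\le j<kq+m$, and let $t\in T_i$.

If $i\le q$, then at most $i-1$ dates are full in $A_{ki-1}$, and they all
have rank below $i$. So $t$ is not rejected before $a_{ki}$ is chosen, and
\eqref{eqn:returns} and~\eqref{eqn:alive} give $\Delta(t\mid A_j)\le g_{ki}$.
If $i>q$, then the date of $t$ is not full in $A_{n-1}$. So $t$ is not
rejected before $a_n$ is chosen, and \eqref{eqn:alive} gives
$\Delta(t\mid A_j)\le g_{j+1}$.

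Because the gains are nonincreasing,
$k\sum_{i\le q}g_{ki}\le g_1+\cdots+g_{kq}\le F$. Thus \eqref{eqn:union}
yields
\[
  f(T)\le f(A_j)+F+km\,g_{j+1}.
\]
Write $R_j=f(T)-F-f(A_j)$. Since $g_{j+1}=R_j-R_{j+1}$, the last inequality
says that $R_{j+1}\le(1-\frac1{km})R_j$. Applying this for the $m$ values of
$j$, we find
\[
  f(T)-F-f(S)\le R_{kq+m}\le(1-c_m)R_{kq}=(1-c_m)\bigl(f(T)-2F\bigr),
\]
and therefore
\[
  f(S)\ge c_m f(T)+(1-2c_m)F .
\]
Bernoulli's inequality gives $c_m\le1/k\le1/2$, so the last term is
nonnegative. The inequality of arithmetic and geometric means, applied to $m$
copies of $1-\frac1{km}$ and $\ell-m$ copies of $1$, gives $c_m\ge c_\ell$.
Hence $f(S)\ge c_\ell f(T)$.

\paragraph{Upper Bound.}
Let $N=k\ell$, and let $x_0,\ldots,x_\ell$ be independent and uniform on
$\{1,\ldots,N\}$. Take sentences $t_1,\ldots,t_N$, spread over $\ell$ dates
with $k$ on each, and sentences $b_1,\ldots,b_\ell$, each on a further date of
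its own. Associate $t_v$ with the event $x_0=v$ and $b_i$ with the event
$x_i=1$. Let $f(A)$ be the probability that at least one event associated with
$A$ occurs. This is a coverage function, so it is nonnegative, monotone and
submodular.

The feasible set $\{t_1,\ldots,t_N\}$ has the largest possible value, $1$.
Once $b_1,\ldots,b_{i-1}$ have been accepted, every remaining sentence has
gain $\frac1N(1-\frac1N)^{i-1}$. So \Greedy{} may accept $b_1,\ldots,b_\ell$,
after which it must reject everything else. Its output has value
$1-(1-\frac1N)^\ell=c_\ell$. \qed

\end{document}
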